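# The Power of Preemption on *m* Unrelated Machines and Improved Bounds for Scheduling Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forbidding preemption on unrelated parallel machines can increase the optimal makespan by a factor arbitrarily close to 4, as shown by Correa, Skutella and Verschae. In the first part of the paper we determine how fast this limit is approached. On $m$ machines, as $m\to\infty$, the worst-case factor is
$$4-(16\pi^2+o(1))\Big(\frac{\ln\ln m}{\ln m}\Big)^2 .$$
The upper bound comes from a polynomial-time rounding in which every machine has its own threshold on processing times. The second part concerns orders of jobs and the weighted sum of their completion times. We give a deterministic 5.89-approximation for the nonpreemptive problem with release dates, improving the ratio 27/2. We also prove that the power of preemption for this objective is strictly larger than 4 and less than 7.65.

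## 1 Introduction

**Problem description and known results.** An instance of $R||C_{\max}$ consists of a set $J$ of $n$ jobs, a set $M$ of $m$ machines, and processing times $p_{ij}\in(0,\infty]$. A nonpreemptive schedule runs each job in one piece on one machine. A preemptive schedule may interrupt a job and move it between machines, but never runs it on two machines at once. In both cases we minimize the makespan $\max_j C_j$, where $C_j$ is the completion time of job $j$. Lawler and Labetoulle [6] solve the preemptive problem by linear programming. Lenstra, Shmoys and Tardos [7] approximate the nonpreemptive problem within a factor of 2.

**Power of preemption.** The power of preemption of a class of instances is the supremum of the ratio between the nonpreemptive and the preemptive optimum. For the makespan it equals $2-2/(m+1)$ on $m$ identical machines [1] and $2-1/m$ on $m$ related machines [14,15].

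On unrelated machines, Correa, Skutella and Verschae [3] prove that it equals 4 when $m$ is unbounded. Their journal version attributes the upper bound to Lin and Vitter [8]. That bound discards all processing times above one common threshold and then applies the rounding of Shmoys and Tardos [12]. To our knowledge, the rate of convergence to 4 was not known.

**Scheduling orders of jobs.** In $R|r_{ij}|\sum w_LC_L$, job $j$ becomes available on machine $i$ at time $r_{ij}$. We are also given a family $O$ of nonempty sets of jobs, called orders, which cover $J$ and may overlap. Order $L$ has weight $w_L\ge0$ and completion time $C_L=\max_{j\in L}C_j$. The objective is $\sum_L w_LC_L$, so a single order gives the makespan.

The algorithms of [3] have ratio $4+\varepsilon$ with preemption and $27/2$ without. Lindermayr, Liu and Megow [9] improve the first ratio to $2+\varepsilon$. They improve the second to 10.874 in the special case of related machines. On unrelated machines, $27/2$ is the best ratio we are aware of. For singleton orders without release dates, the power of preemption is below 2 [13].

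**Our contribution.** We prove three results.

1. For the makespan on at most $N$ machines, the power of preemption is $4-(16\pi^2+o(1))(\ln\ln N/\ln N)^2$ as $N\to\infty$. The same formula holds for at most $N$ jobs (Theorem 4).
2. There is a deterministic 5.89-approximation for $R|r_{ij}|\sum w_LC_L$ (Theorem 5).
3. The constant 4 does not extend from the makespan to orders. The power of preemption for $\sum w_LC_L$ is strictly larger than 4, even for disjoint orders of unit weight without release dates. It is less than 7.65 in general (Theorem 6).

The main new ingredient is the upper bound in the first result. The matching lower bound uses the tree construction of [3], whose recurrence we solve in closed form.

## 2 A Rounding Technique with Machine-Dependent Thresholds

A *partial assignment* is a matrix $x\ge0$ with $\sum_i x_{ij}\le1$ for every job $j$, and with $x_{ij}=0$ whenever $p_{ij}=\infty$. It is a *fractional assignment* if all these sums equal 1. We call $v_{ij}=p_{ij}x_{ij}$ the *volume* of the pair $(i,j)$, and omit pairs with $x_{ij}=0$ from all sums. Machine $i$ has volume $\sum_jv_{ij}$, and job $j$ has volume $\sum_iv_{ij}$. We use two classical results.

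**Theorem 1 (Lawler and Labetoulle [6]).** *A partial assignment can be processed preemptively within $[0,C]$ if and only if every machine and every job has volume at most $C$.*

**Theorem 2 (Shmoys and Tardos [12]).** *Given a fractional assignment $x$, one can find in polynomial time an integral assignment in which each machine $i$ has load at most $\sum_jp_{ij}x_{ij}+\max\{p_{ij}:x_{ij}>0\}$.*

Consider an instance with $\min\{m,n\}\le N$, scaled so that its optimal preemptive makespan is 1. Let $x$ be a fractional assignment in which every machine and every job has volume at most 1.

Fix $c\in(0,4\pi)$ and an integer $K$ with $8\arctan K>c$. Set
$$\varepsilon=\Big\lfloor\frac{\ln N}{c\ln\ln N}\Big\rfloor^{-2},\qquad \omega=K\sqrt\varepsilon,\qquad S=2-\varepsilon+\omega .$$
We assume that $N$ is sufficiently large. Asymptotic notation refers to $N\to\infty$ with $c$ and $K$ fixed.

Each machine $i$ has a state $z_i\in[-\omega,\omega]$. The state splits the target makespan $4-\varepsilon$ into an allowance $2+z_i$ for fractional load and a threshold $s_i=2-\varepsilon-z_i$ on processing times. Note that $1<s_i\le S$. Define the increasing function
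$$f(z)=\frac{z+\varepsilon}{1-\varepsilon-z}\quad(|z|\le\omega),\qquad\text{so that}\qquad 1-\frac1{s_i}=\frac1{2+f(z_i)} .$$

Let $U=\{i:z_i>-\omega\}$. For a job $j$, let $U_j=\{i\in U:p_{ij}>1\}$ and $v_{0j}=1-\sum_{i\in U_j}v_{ij}\ge0$. Writing $t^+=\max\{t,0\}$, put
$$\zeta_j=v_{0j}f(-\omega)+\sum_{i\in U_j}v_{ij}f(z_i),\qquad 
\ell_i=\sum_jv_{ij}\Big(1-\frac{p_{ij}}S\Big)^+(2+\zeta_j). \tag{1}$$
Each $\zeta_j$ is a convex combination of values of $f$, so $\zeta_j=o(1)$. All $\zeta_j$ and $\ell_i$ are nondecreasing functions of the states.

**Lemma 1.** *If $\ell_i\le2+z_i$ for all $i$, then a nonpreemptive schedule of makespan at most $4-\varepsilon$ can be found in polynomial time.*

*Proof.* Let $x'_{ij}=x_{ij}(1-p_{ij}/S)(2+\zeta_j)$ if $p_{ij}\le s_i$, and $x'_{ij}=0$ otherwise. For each job $j$,
$$\begin{aligned}
\sum_{i:\,p_{ij}\le s_i}x_{ij}\Big(1-\frac{p_{ij}}S\Big)
&\ge1-\frac1S-\sum_{i:\,p_{ij}>s_i}v_{ij}\Big(\frac1{p_{ij}}-\frac1S\Big)\\
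&\ge1-\frac1S-\sum_{i\in U_j}v_{ij}\Big(\frac1{s_i}-\frac1S\Big)\\
&=\frac{v_{0j}}{2+f(-\omega)}+\sum_{i\in U_j}\frac{v_{ij}}{2+f(z_i)}\ \ge\ \frac1{2+\zeta_j}.
\end{aligned}$$
The first inequality holds because $j$ has volume at most 1. For the second, a machine outside $U$ has $s_i=S$, so its term in the sum is nonpositive. A machine in $U$ with $p_{ij}>s_i$ belongs to $U_j$. The last inequality is the convexity of $1/t$.

Hence $\sum_ix'_{ij}\ge1$, and we can scale $x'$ down to a fractional assignment. On machine $i$, this assignment has load at most $\ell_i$ and uses only processing times at most $s_i$. Theorem 2 gives a load of at most $\ell_i+s_i\le4-\varepsilon$. □

We find suitable states by raising them one small step at a time.

**Algorithm: Adaptive Thresholds**

1. Set $z_i=-\omega$ for all $i$.
2. While some machine $i$ has $\ell_i>2+z_i$ and $z_i\le\omega-\varepsilon^2$, increase $z_i$ by $\varepsilon^2$ and recompute (1).
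3. Apply the rounding of Lemma 1.

Step 2 has at most $2\omega m/\varepsilon^2$ iterations. Since no $\ell_i$ ever decreases, the final states satisfy
$$\ell_i>2+z_i-\varepsilon^2\qquad\text{for all }i\in U. \tag{2}$$

It remains to show that no state exceeds $\omega-\varepsilon^2$. The idea is that a machine reaches a high state only if about $\varepsilon^{-2}$ other machines have reached nearly that state. We express this with a potential function. Let $R=1/(48\varepsilon^2)$ and $B=(1-\varepsilon^{1/4})\ln R$, and define
$$\psi(z)=\exp\Big(\int_{-\omega}^z\frac{B\,du}{\varepsilon+\min\{u^2,\omega^2\}}\Big)\qquad(z\in\mathbb R).$$

**Lemma 2.** *The function $\psi$ is increasing and convex, with $\psi(-\omega)=1$. Moreover:*

*(i) $\psi(z+t)\ge e^{t/\varepsilon}\psi(z)$ and $\psi(z+\varepsilon^2)\le2\psi(z)$ for all $z\in\mathbb R$ and $t\ge0$;*

*(ii) $\psi(f(z))\le R\,\psi(z)$ for $|z|\le\omega$;*

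*(iii) $\ln\psi(\omega)=\big(\frac8c\arctan K+o(1)\big)\ln N$.*

*Proof.* The derivative $\psi'$ is positive and continuous. For $|z|<\omega$ we have $\psi''/\psi=B(B-2z)/(\varepsilon+z^2)^2>0$. On either side of this interval, $\psi$ is an exponential function. Thus $\psi$ is convex.

Since $B\ge1+K^2$, we have $1/\varepsilon\le(\ln\psi)'\le B/\varepsilon$. Together with $B\varepsilon\le\ln2$, this gives (i).

For (ii), observe that uniformly for $|z|\le\omega$,
$$f(z)-z=\frac{\varepsilon+z^2+\varepsilon z}{1-\varepsilon-z}=(\varepsilon+z^2)\big(1+O(\sqrt\varepsilon)\big).$$
This quantity is positive and $O(\varepsilon)$. The function $\min\{u^2,\omega^2\}$ is $2\omega$-Lipschitz. So on $[z,f(z)]$, the denominator in the definition of $\psi$ is also $(\varepsilon+z^2)(1+O(\sqrt\varepsilon))$. Therefore
$$\ln\psi(f(z))-\ln\psi(z)=B\big(1+O(\sqrt\varepsilon)\big)\le\ln R .$$

Finally, $\ln\psi(\omega)=2B\arctan(K)/\sqrt\varepsilon$ and $B=(4+o(1))\ln\ln N$, which gives (iii). □

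**Lemma 3.** *The final states satisfy $\psi(z_i)\le N/\varepsilon^2$ for all $i\in U$.*

*Proof.* Define
$$q_{ij}=\min\{p_{ij},1\},\qquad \kappa_i=\sum_jv_{ij}q_{ij},\qquad a_{ij}=v_{ij}e^{-q_{ij}/(4\varepsilon)},$$
and
$$\Phi=\sum_{i\in U}\Big(1+\frac{\kappa_i}{4\varepsilon}\Big)\psi(z_i).$$
We show that $\Phi\le N/\varepsilon^2$.

First consider a machine $i\in U$, and let $v_{i0}=1-\sum_jv_{ij}\ge0$. Since $S\ge1$ and $(2+\zeta_j)/S\ge1/2$,
$$\Big(1-\frac{p_{ij}}S\Big)^+(2+\zeta_j)=2+\zeta_j-\min\{p_{ij},S\}\,\frac{2+\zeta_j}S\le2+\zeta_j-\frac{q_{ij}}2 .$$
Substituting this into (2) and adding $\kappa_i/4$ to both sides gives
$$z_i-\varepsilon^2+\frac{\kappa_i}4\le\sum_jv_{ij}\Big(\zeta_j-\frac{q_{ij}}4\Big)+v_{i0}\cdot(-2).$$
The right-hand side is a convex combination. We apply $\psi$ and use convexity, Lemma 2(i), $e^t\ge1+t$ and $\psi(-2)\le1$. This yields
$$\frac12\Big(1+\frac{\kappa_i}{4\varepsilon}\Big)\psi(z_i)\le1+\sum_ja_{ij}\psi(\zeta_j). \tag{3}$$

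Next consider a job $j$. Convexity and Lemma 2(ii) give
$$\psi(\zeta_j)\le R\Big(1+\sum_{h\in U_j}v_{hj}\psi(z_h)\Big). \tag{4}$$

Clearly $\sum_ja_{ij}\le1$. To bound $\sum_i a_{ij}$, we use $te^{-t/(4\varepsilon)}\le4\varepsilon/e$ for $t\ge0$. It gives $a_{ij}\le(4\varepsilon/e)x_{ij}$ if $p_{ij}\le1$, and $a_{ij}\le(4\varepsilon/e)v_{ij}$ if $p_{ij}>1$. Hence
$$\sum_ia_{ij}\le8\varepsilon/e<3\varepsilon. \tag{5}$$

Now sum (3) over $U$ and insert (4) and (5). Since $q_{hj}=1$ for $h\in U_j$,
$$\begin{aligned}
\frac\Phi2&\le|U|(1+R)+3\varepsilon R\sum_j\sum_{h\in U_j}v_{hj}\psi(z_h)\\
&\le|U|(1+R)+3\varepsilon R\sum_{h\in U}\kappa_h\psi(z_h)\\
&\le|U|(1+R)+12\varepsilon^2R\,\Phi .
\end{aligned}$$
As $12\varepsilon^2R=1/4$, we obtain $\Phi\le4|U|(1+R)$.

By (2), every $i\in U$ has $\ell_i>2-\omega$, so by (1) its volume is at least $1/2$. The total volume is at most $\min\{m,n\}\le N$. Thus $|U|\le2N$, and $\Phi\le8N(1+R)\le N/\varepsilon^2$. □

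**Theorem 3.** *Fix $c\in(0,4\pi)$ and let $N$ be sufficiently large. For every instance of $R||C_{\max}$ with $\min\{m,n\}\le N$, Adaptive Thresholds returns a nonpreemptive schedule whose makespan is at most $4-c^2(\ln\ln N/\ln N)^2$ times the preemptive optimum. Its running time is polynomial in the input size and $\ln N$.*

*Proof.* Suppose that some final state exceeds $\omega-\varepsilon^2$. Lemmas 2(i) and 3 give $\psi(\omega)\le2N/\varepsilon^2$, so $\ln\psi(\omega)\le(1+o(1))\ln N$. This contradicts Lemma 2(iii), because $8\arctan K>c$.

Step 2 therefore ends with $\ell_i\le2+z_i$ for all $i$, and Lemma 1 applies. Finally, $\varepsilon\ge c^2(\ln\ln N/\ln N)^2$. □

### A Matching Lower Bound

We state the construction of [3] with free parameters, since we need it again in Section 4. Take integers $D\ge1$ and $k\ge2$, and numbers $s_0,\dots,s_{D-1}>1$ and $s_D\ge1$. The instance is a tree whose root is a job of level $D$. For $d=1,\dots,D$:

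- Each job of level $d$ has $k$ child machines of level $d$. Its processing time on each of them is $s_d$.
- Each machine of level $d$ has $k$ child jobs of level $d-1$. Each of them has processing time $\frac1k\cdot\frac{s_{d-1}}{s_{d-1}-1}$ on that machine.

All other processing times are infinite. The jobs of level 0 are the *leaves*.

The *canonical* partial assignment gives volume $1/k$ to every edge of the tree. A job of level $d$ then places a total fraction $1/s_d$ on its children, if it has any. It places a fraction $1-1/s_d$ on its parent, if it has one.

**Lemma 4.** *Every nonpreemptive schedule of the tree has makespan at least*
$$\min_{1\le d\le D}\Big(s_d+\frac{s_{d-1}}{s_{d-1}-1}\Big).$$

*Proof.* The root runs on a child machine. Among all jobs that do so, choose one of smallest level $d$. Its machine also processes all $k$ of its own child jobs, and so has load $s_d+s_{d-1}/(s_{d-1}-1)$. □

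**Theorem 4.** *As $N\to\infty$, the power of preemption for $R||C_{\max}$ on instances with at most $N$ machines is*
$$4-(16\pi^2+o(1))\Big(\frac{\ln\ln N}{\ln N}\Big)^2 .$$
*The same formula holds for instances with at most $N$ jobs.*

*Proof.* The upper bound follows from Theorem 3, since $c<4\pi$ is arbitrary.

For the lower bound, let $k=\lceil\ln^2N\rceil$, and let $D$ be the largest integer with $k^{2D+1}\le N$. Set
$$\theta=\frac\pi{2D+3},\qquad\beta=4\cos^2\theta,\qquad s_d=1+\frac{\sin((2d+3)\theta)}{\sin((2d+1)\theta)} .$$
Then $s_0=\beta$, $s_D=1$, and $s_d>1$ for $d<D$. For $d\ge1$,
$$s_d+\frac{s_{d-1}}{s_{d-1}-1}=2+\frac{\sin((2d+3)\theta)+\sin((2d-1)\theta)}{\sin((2d+1)\theta)}=2+2\cos2\theta=\beta .$$

Give each leaf a private machine on which its processing time is $\beta$. Complete the canonical assignment by placing the missing fraction $1/\beta$ of each leaf there. Every machine and every job has volume at most $1+1/k$, so the preemptive makespan is at most $1+1/k$.

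Every nonpreemptive schedule has makespan at least $\beta$, because it either uses a private machine or is covered by Lemma 4. The numbers of jobs and of machines are each at most $2k^{2D}\le N$. Since $2D+3>\ln N/\ln k$, the ratio of this instance is at least
$$\frac\beta{1+1/k}\ge4-4\theta^2-\frac4k\ge4-(16\pi^2+o(1))\Big(\frac{\ln\ln N}{\ln N}\Big)^2. \qquad\square$$

## 3 A 5.89-Approximation for $R|r_{ij}|\sum w_LC_L$

Like the algorithms of [3,4], ours applies the Shmoys–Tardos rounding within geometric classes. We add two known devices: a random shift of the classes [2], and random $\alpha$-points with a stretch of $1/\alpha$ [5,9,10,11].

The next lemma provides two further savings. Release dates add nothing beyond the geometric sum of the rounding errors. Also, the rounding error in a job's own class is bounded by that job's target time.

For $b,t>0$, let $\lceil t\rceil_b$ be the smallest number of the form $b2^k$, $k\in\mathbb Z$, that is at least $t$. If $\log_2b$ is uniform on $[0,1)$, then
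$$\mathbb E\lceil t\rceil_b=t\int_0^12^u\,du=\frac t{\ln2}. \tag{6}$$

**Lemma 5.** *Let $\lambda,b>0$, and let each job $j$ have a target $t_j>0$. Suppose that a fractional assignment $x$ satisfies $r_{ij}\le t_j$ and $p_{ij}\le t_j$ whenever $x_{ij}>0$, and*
$$\sum_{j:\,t_j\le t}p_{ij}x_{ij}\le\lambda t\qquad\text{for all }i\in M\text{ and }t>0 .$$
*Then one can find in polynomial time a nonpreemptive schedule with $C_j\le(1+\lambda)\lceil t_j\rceil_b+t_j$ for every job $j$.*

*Proof.* Put job $j$ in class $k$ if $\lceil t_j\rceil_b=b2^k$. Let $A_{ik}$ be the volume of class $k$ on machine $i$.

For each pair $(i,k)$, we form slots as in [12]. List the jobs of class $k$ by nonincreasing $p_{ij}$, lay them out as consecutive intervals of lengths $x_{ij}$, and cut at the integers. This gives a fractional matching between jobs and slots that covers every job. Its support therefore contains an integral matching that covers every job. We assign the jobs according to this matching.

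A job matched to any slot but the first has processing time at most the volume of the preceding slot. Consequently, any set of class-$k$ jobs assigned to $i$ has total processing time at most $A_{ik}$ plus the largest processing time in that set.

On each machine, sequence the jobs by nondecreasing target and start each as early as possible. Consider a job $j$ of class $k$ on machine $i$. Let $j'$ be the last job, up to and including $j$, that starts at its release date, and let $h\le k$ be its class. Then $j'$ starts by time $b2^h$, and the machine is busy from then until $C_j$. Hence
$$C_j\le b2^h+\sum_{g=h}^{k-1}\big(A_{ig}+b2^g\big)+A_{ik}+t_j=b2^k+\sum_{g=h}^kA_{ig}+t_j\le(1+\lambda)b2^k+t_j. \qquad\square$$

As in [3], we take the finite processing times to be positive integers. Fix $\delta=1/3000$, and let $\tau_k=(1+\delta)^k$ for $k=0,\dots,q$. Here $q$ is the first index for which $\tau_q$ is at least the largest release date plus the sum of all finite processing times.

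Variable $y_{ijk}$ indicates that job $j$ runs on machine $i$ and that its completion time rounds up to $\tau_k$. Variable $u_{Lk}$ indicates that $C_L$ rounds up to $\tau_k$. We couple jobs and orders as in [9,10]:
$$\begin{aligned}
\text{[LP]}\qquad\min\ &\sum_Lw_L\sum_k\tau_ku_{Lk}\\
&\sum_{i,k}y_{ijk}=1,\qquad\sum_ku_{Lk}=1&&\text{for all }j,\ L,\\
&\sum_{h\le k}\sum_jp_{ij}y_{ijh}\le\tau_k&&\text{for all }i,\ k,\\
&\sum_{h\le k}u_{Lh}\le\sum_{h\le k}\sum_iy_{ijh}&&\text{for all }k,\ L,\ j\in L,\\
&y_{ijk}=0&&\text{if }r_{ij}+p_{ij}>\tau_k,\\
&y,u\ge0 .
\end{aligned}$$
This program has polynomial size. Rounding up the completion times of an optimal schedule shows that its value is at most $(1+\delta)\mathrm{OPT}$.

Let $(y,u)$ be an optimal solution and let $\alpha\in(0,1]$. Let $t_L(\alpha)$ be the first $\tau_k$ with $\sum_{h\le k}u_{Lh}\ge\alpha$. Then
$$\int_0^1t_L(\alpha)\,d\alpha=\sum_k\tau_ku_{Lk}. \tag{7}$$
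Define
$$t_j=\min_{L\ni j}t_L(\alpha),\qquad Y_j=\sum_i\sum_{k:\,\tau_k\le t_j}y_{ijk},\qquad x_{ij}=\frac1{Y_j}\sum_{k:\,\tau_k\le t_j}y_{ijk}. \tag{8}$$

The coupling constraints give $Y_j\ge\alpha$. If $x_{ij}>0$, then $r_{ij}+p_{ij}\le t_j$. Jobs with $t_j\le t$ use only variables with $\tau_k\le t$, so their volume on any machine is at most $t/\alpha$. Thus Lemma 5 applies with $\lambda=1/\alpha$.

**Algorithm: Shifted Targets**

1. Solve [LP].
2. For every positive $\alpha$ of the form $\sum_{h\le k}u_{Lh}$, and every $b\in\{\tau_0,\dots,\tau_q\}$, apply Lemma 5 to (8).
3. Return the cheapest schedule found.

**Theorem 5.** *Shifted Targets is a deterministic polynomial-time 5.89-approximation algorithm for $R|r_{ij}|\sum w_LC_L$.*

*Proof.* For any $\alpha\in(0,1]$ and $b>0$, the schedule of Lemma 5 costs at most
$$F(\alpha,b)=\sum_Lw_L\Big(\big(1+\tfrac1\alpha\big)\lceil t_L(\alpha)\rceil_b+t_L(\alpha)\Big).$$
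Raising $\alpha$ to the nearest value tried in Step 2 changes no $t_L(\alpha)$, and so does not increase $F$. Lowering $b$ until some $t_L(\alpha)$ lies on the grid does not increase $F$ either. The resulting grid is the one given by $b=t_L(\alpha)$. Hence the algorithm's cost is at most $F(\alpha,b)$ for all $\alpha$ and $b$.

Let $\gamma=1+\ln2$ and
$$G(\alpha)=1+\frac{1+1/\alpha}{\ln2}=\frac{1+\gamma\alpha}{\alpha\ln2}.$$
Set
$$\rho=\Big(\int_0^1\frac{d\alpha}{G(\alpha)}\Big)^{-1}=\frac{\gamma^2}{(\gamma-\ln(1+\gamma))\ln2}<5.888 .$$
Draw $\alpha$ with density $\rho/G(\alpha)$, and independently draw $b$ as in (6). By (6) and (7),
$$\mathbb E\,F=\sum_Lw_L\int_0^1\frac\rho{G(\alpha)}\,G(\alpha)\,t_L(\alpha)\,d\alpha\le\rho(1+\delta)\,\mathrm{OPT}\le5.89\,\mathrm{OPT}. \qquad\square$$

## 4 Power of Preemption for $\sum w_LC_L$

For the lower bound we first work with deadlines $d_j$ and no release dates. Call a nonpreemptive schedule *good* if $C_j\le4d_j$ for every job $j$. We construct an instance whose deadlines can be met preemptively but which has no good schedule. All deadlines are 1 unless stated otherwise.

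**Lemma 6.** *Let $a>b\ge1$ with $2\notin[b,a]$, and let $\sigma>0$. There is a tree instance $T(a,b)$ with no nonpreemptive schedule of makespan at most 4, and with a partial assignment such that:*

*(i) the root is assigned to extent $1/b$, each leaf to extent $1-1/a$, and every other job completely;*

*(ii) all machines and jobs have volume at most 1, the root has volume less than 1, and each leaf has volume at most $\sigma$.*

*Proof.* We have $s+s/(s-1)=4+(s-2)^2/(s-1)$. On $(b,a]$, the last term is at least some $\eta>0$. Choose $a=s_0>\dots>s_D=b$ with steps smaller than $\eta$. The bound of Lemma 4 then exceeds 4, and it does not depend on $k$.

Multiply all processing times by $k/(k+1)$. Every edge now has volume $1/(k+1)$ in the canonical assignment. All claims hold for large $k$. □

For $\varphi\in(1/5,1/2)$, we define a *$\varphi$-decoy* as follows. Take $T(5,1/\varphi)$ with $\sigma=1/10$. Complete each leaf on a private machine where its processing time is $9/2$, which adds volume $9/10$.

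A decoy has no nonpreemptive schedule of makespan at most 4. Its partial assignment completes all jobs except the root, of which it processes a fraction $\varphi$ with volume less than 1. To *attach* a decoy to a job is to identify that job with the root of a fresh copy.

Lemma 6 does not allow the parameters to cross the value 2. The next lemma uses unequal deadlines to get past this value.

**Lemma 7.** *There are $\xi,\mu\in(0,1)$ and an instance with a machine $i^*$ such that:*

*(i) some preemptive schedule meets all deadlines and uses $i^*$ for $1-\mu$ units of time during $[0,1]$;*

*(ii) no good schedule can process on $i^*$ an additional job with deadline 1 and processing time $2-\xi$.*

*Proof.* Fix a $9/20$-decoy, and let $1-\sigma$ be the volume of its root. Take $T(20/11,1)$ with this $\sigma$, and attach the decoy to each of its leaves $j_1,\dots,j_r$. Call the resulting instance $H$. All machines and jobs of $H$ have volume at most 1. Each $j_h$ is assigned to extent $9/10$, and all other jobs are assigned completely.

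A nonpreemptive schedule of $H$ contains a schedule of the tree or of one of the decoys, so its makespan exceeds 4. There are only finitely many assignments. Hence, for some $\delta\in(0,1)$, every such makespan exceeds $4(1+\delta)$.

Let $\delta_h=2^{-h}\delta$, and give $j_h$ the deadline $1+\delta_h$. Add a machine $i^*$ on which $j_h$ has processing time $5\delta_h$. The missing tenth of $j_h$ can run on $i^*$ during $[1+\delta_h/2,\,1+\delta_h]$, and these intervals do not overlap.

Set $\xi=\delta_r/2$ and $P=2-\xi/2$. Choose $\varphi<1/2$ so close to $1/2$ that $\mu=1-P(1-\varphi)$ is positive. Add *filler* jobs with equal processing times on $i^*$, summing to $P$. Attach a fixed $\varphi$-decoy to each filler, and assign its remaining fraction to $i^*$. With sufficiently many fillers, each has volume at most 1. Applying Theorem 1 to the interval $[0,1]$ proves (i).

In a good schedule, every filler runs on $i^*$. By the choice of $\delta$, so does some $j_h$. Suppose that the additional job of (ii) runs there too. All these jobs have deadlines at most $1+\delta_h$. Since $\delta_h\ge2\xi$, their total processing time is
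$$4-\tfrac32\xi+5\delta_h>4(1+\delta_h),$$
so the schedule is not good. □

**Lemma 8.** *There is an instance whose deadlines can be met preemptively but which has no good schedule.*

*Proof.* Take $\xi$ and $\mu$ from Lemma 7, and let $a=2-\xi/2$. Start from $T(a,1)$ with $\sigma=1-(2-\xi)/a>0$. For each leaf, add $\lceil1/\mu\rceil$ private copies of the instance of Lemma 7. Give the leaf processing time $2-\xi$ on the machine $i^*$ of each copy.

Spread the missing fraction $1/a$ of the leaf evenly over these machines. This adds volume $1-\sigma$ to the leaf and at most $\mu$ to each machine. By Theorem 1, all work planned for $[0,1]$ still fits there. The work after time 1 is unchanged, so all deadlines are met.

By Lemma 7(ii), a good schedule runs every leaf inside $T(a,1)$. It therefore schedules this tree with makespan at most 4, contradicting Lemma 6. □

**Theorem 6.** *The power of preemption for $R||\sum w_LC_L$ is strictly larger than 4, even for disjoint orders of unit weight. For $R|r_{ij}|\sum w_LC_L$ it is less than 7.65.*

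*Proof.* The instance of Lemma 8 has finitely many assignments and job sequences. Hence there is an $\eta>0$ such that every nonpreemptive schedule has a job with $C_j\ge4d_j+\eta$. Let $\Delta$ be the sum of the distinct deadlines.

For each distinct deadline $d$, add a makespan instance on new machines. By Theorem 4, we can choose it with preemptive optimum $d$ and nonpreemptive optimum at least $(4-\eta/(2\Delta))d$. Form one order of unit weight from its jobs and the original jobs of deadline $d$.

The preemptive optimum is at most $\Delta$. In a nonpreemptive schedule, the order belonging to $d$ completes no earlier than $(4-\eta/(2\Delta))d$. For some $d$, it completes no earlier than $4d+\eta$. The cost is therefore at least $4\Delta+\eta/2$.

For the upper bound, take any preemptive schedule, with completion times $C_j^*$ and fractional assignment $x$. Let $t_j=\frac74C_j^*$. Job $j$ has volume at most $C_j^*$, so at least $3/7$ of it is assigned to machines with $p_{ij}\le t_j$. Discard the rest and rescale.

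Every remaining pair has $r_{ij}\le C_j^*\le t_j$. On each machine, the jobs with $t_j\le t$ now have volume at most $\frac73\cdot\frac47t=\frac43t$. Lemma 5 with $\lambda=4/3$, together with (6), gives for every order $L$
$$\mathbb E\,C_L\le\Big(\frac7{3\ln2}+1\Big)\frac74\,C_L^*\le7.642\,C_L^* . \qquad\square$$

## 5 Further Questions

Theorem 4 is asymptotic and does not give the exact power of preemption for a fixed number of machines. For orders, we have not tried to optimize the margin above 4, and the exact value remains open. It is also open how far the ratio 5.89 can be lowered towards the ratio $2+\varepsilon$ known for the preemptive problem [9].
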